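\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{algorithm,algcompatible}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{{\rm E}}
\newcommand{\ii}{{\rm i}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Cost}{{\sf C}}
\newcommand{\Known}{{\sf C}_{\rm known}}
\begin{document}

\begin{center}
{\LARGE Level set estimation under hidden input uncertainty of unknown distribution and the price of output precision}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}
When a product is inspected, the condition actually tested may differ from the one requested. Often neither the discrepancy nor its distribution is available. We study \emph{Level Set Estimation (LSE)} in this situation, with Gaussian output noise whose variance can be lowered to $1/c$ at cost $c$. For $\alpha$-smooth functions with a non-degenerate peak, we show that a suitable mixture of cheap and precise evaluations attains accuracy $\epsilon$ at the same minimax cost, up to a constant factor, as if the input distribution were known. The precise evaluations are indispensable. If $c$ cannot exceed $\bar c$, the logarithm of the minimax cost has order $\log(1/\epsilon)+K\log(1+K/\bar c)$, where $K=\epsilon^{-1/\alpha}$. A fixed noise level therefore forces an exponential cost in the worst case. We then prove that sample paths of the standard Gaussian process priors avoid this worst case. At a fixed noise level, the cost is $\epsilon^{-2}$ up to logarithms for the Gaussian kernel, and polynomial for every Mat\'ern kernel. No instrumental variable, validation sample or parametric model of the input error is used.

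\section{Introduction}
This paper deals with \emph{level set estimation (LSE)}, the task of finding where an expensive unknown function $f$ exceeds a threshold \citep{bryan2006}. \citet{inatsu2019} formulated LSE for experiments whose input cannot be set exactly, such as the irradiation of a material by a beam that misses its target. Their aim is to classify $f$ itself at a small total cost by combining cheap and expensive evaluations. They consider two further complications: the output noise may depend on the cost, and the input distribution may be unknown.

Their method and its guarantees require the \emph{realized} input to be recorded after each evaluation. However, a device that cannot control its position often cannot report it either. The mean response is then the convolution of an unknown function with an unknown distribution, and it is not evident that the level set can be determined at any cost.

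We show that it can, and we determine the cost. The answer ties the two complications together. With exact inputs, one evaluation of precision $c$ is equivalent to $c$ evaluations of precision one. With hidden input errors of known distribution, precise evaluations still do not improve the minimax cost. When the distribution is unknown, they reduce the cost from exponential to that of the known case.

\paragraph{Related works}
For exact inputs, Gaussian process (GP) methods for LSE were developed by \citet{gotovos2013} and \citet{zanette2018}. \citet{bogunovic2016} allowed a choice of noise levels, and \citet{mason2021} obtained nearly instance-optimal bounds. Under input uncertainty, \citet{oliveira2019} and \citet{iwazaki2019} take as their target an average over the input distribution, rather than $f$. GP prediction with location errors was studied by \citet{cervone2015} and \citet{wang2020}.

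In statistics, a hidden input error is called a Berkson error \citep{berkson1950}. When its distribution is known, \citet{delaigle2006} gave nonparametric estimators, \citet{proksch2020} gave uniform confidence bands, and \citet{ramdas2014} analyzed active learning of a one-dimensional threshold. When it is unknown, \citet{wang2004} used two conditional moments in parametric models. \citet{schennach2013} proved nonparametric identification and consistency for one-to-one regression functions with the help of an instrumental variable, and allowed an unknown output noise distribution as well. \citet{schennachhu2013} and \citet{gassiat2022} need no side information, but they treat classical measurement errors, which is a different model. None of these works gives rates for an unknown nonparametric Berkson error.

Several of our ideas have precedents. Calibrating a blur on a bright point is the guide star principle of astronomy. Cancelling an unknown factor between channels is standard in blind deconvolution \citep{xu1995}, and phases are recovered from triple correlations in speckle imaging \citep{lohmann1983}. We also use the compactness and uniqueness argument familiar from inverse problems, a linearization at high frequencies in the spirit of \citet{bony1981}, and lower bounds by moment matching \citep{lepski1999}.

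\paragraph{Illustration of the problem setting}
Consider $f_\pm(x)=\sin x\pm2\epsilon\cos Kx$. These functions put the point $0$ on opposite sides of the threshold $0$. An input error of size about $1/K$ can reverse the ripple, so the mean response does not distinguish them. However, the term $\sin x$ makes each output a measurement of the hidden input as well. Once the output noise is smaller than $1/K$, this measurement resolves a period of the ripple. Thus the critical precision should be $K^2$. We prove that this is correct in every dimension, although a scalar output cannot locate a multidimensional input.

\paragraph{Contributions}
\begin{itemize}
\item We give an algorithm whose stopping rule is valid for every centered input distribution. For each such distribution, its cost is essentially that of deconvolution with the distribution known (Theorems \ref{thm:acc} and \ref{thm:cost}).
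\item We prove that this cost is minimax optimal up to a constant over H\"older classes, among all adaptive strategies. We also determine the order of the log-cost under every limit on the output precision (Theorem \ref{thm:minimax}).
\item At a fixed noise level and for Fourier coefficients decaying like $e^{-a|k|^q}$, we show that the minimax cost is polynomial if and only if $q>1$ (Theorem \ref{thm:entire}).
\item At a fixed noise level, we obtain a nearly parametric cost for the GP with Gaussian kernel and a polynomial cost for all Mat\'ern kernels (Theorem \ref{thm:gp}).
\end{itemize}

\section{Preliminaries}
Let $f:D\to\mathbb R$ be unknown, where $D=(\mathbb R/2\pi\mathbb Z)^d$ carries the uniform probability measure. After rescaling, this covers functions on $\mathbb R^d$ that are constant outside a known box, provided that the input errors have a known bound. At each trial we choose $x\in D$ and a precision $c\in[1,\bar c]$, pay $c$, and observe only
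\[
y=f(x+\xi)+c^{-1/2}Z,\qquad \xi\sim g,\quad Z\sim\mathcal N(0,1).
\]
The variables $\xi$ and $Z$ are independent and are drawn afresh at each trial. The distribution $g$ is unknown. A precision $c$ corresponds, for example, to a $c$ times longer exposure at one hidden position. The case $\bar c=1$ is the usual model with a fixed noise level, normalized to one by rescaling $f$.

\begin{definition}
Let $\Omega\subset D$, $h\in\mathbb R$ and $\epsilon>0$. A partition $(\widehat H,\widehat L)$ of $\Omega$ is \emph{$\epsilon$-accurate} if $f\ge h-\epsilon$ on $\widehat H$ and $f\le h+\epsilon$ on $\widehat L$.
\end{definition}
This is the accuracy criterion of \citet{inatsu2019}, except that $\Omega$ may be infinite.

\subsection{Input distributions and function classes}
For $k\in\mathbb Z^d$, write $\langle k\rangle=(1+|k|^2)^{1/2}$ and
\[
\theta_k=\widehat f(k)=\int fe^{-\ii k\cdot x}dx,\qquad
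\gamma_k=\E e^{\ii k\cdot\xi},\qquad
V_K(g)=\sum_{|k|\le K}|\gamma_k|^{-2}.
\]
The quantity $V_K(g)$ is the variance factor of deconvolution up to frequency $K$ when $g$ is known. Let $e_1,\dots,e_d$ be the unit vectors, and fix $\kappa>0$ and $B\ge1$. We use two conditions.
\begin{description}
\item[(A1)] The input error is centered, in the sense that $\gamma_{e_l}$ is real and positive for $l=1,\dots,d$.
\item[(A2)] There is an unknown point $x^*$ such that $f(x)\le f(x^*)-\kappa|x-x^*|^2$ on $D$.
\end{description}
Without a centering condition, translations of $f$ and $g$ could not be separated. Likewise, {\sf (A2)} cannot simply be dropped (Appendix \ref{app:blind}). It holds almost surely, with a random $\kappa$, for the GP priors below.

Let $\cG$ be the set of distributions satisfying {\sf (A1)}. For $b\ge0$ and a fixed $\eta>0$, let $\cG_b$ be the subset on which $|\gamma_k|\ge\eta\langle k\rangle^{-b}$ for all $k$. The class $\cF$ is one of
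\begin{align*}
\cH&=\{f:\ {\sf (A2)}\text{ holds},\ \|f\|_{C^\alpha}\le B\},&&\alpha>\max\{2,1+d/2\},\\
\cE_q&=\{f:\ {\sf (A2)}\text{ holds},\ \textstyle\sum_k|\theta_k|e^{a|k|^q}\le B\},&&a,q>0.
\end{align*}
Both are compact in the uniform norm, and $\|f\|_\infty\le B$ on both. Constants denoted by $C$, or implied by $\lesssim$ and $\asymp$, depend only on the parameters of the classes or of the prior, unless stated otherwise.

\subsection{Gaussian process}
A centered stationary GP on $D$ has Fourier coefficients that are independent apart from $\theta_{-k}=\overline{\theta_k}$. For $k\ne0$, $\theta_k$ is a rotation invariant complex Gaussian variable. Let $s_k^2=\E|\theta_k|^2$. The periodized Gaussian kernel has $s_k\propto e^{-a_0|k|^2}$ with $a_0>0$. We call a kernel \emph{Mat\'ern} with smoothness $\nu>0$ if $s_k\asymp\langle k\rangle^{-\nu-d/2}$.

\section{Proposed method}
We first explain how the outputs reveal $g$, and then construct a confidence band for $f$.

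\subsection{Calibration from the outputs}
Define
\[
\Psi_f(k,t)=\int e^{\ii tf(x)-\ii k\cdot x}dx,\qquad
\|\psi\|_{[T]}^2=\frac1T\int_0^T|\psi(t)|^2dt .
\]
If $x$ is uniform on $D$, then $x+\xi$ is uniform and independent of $\xi$. Hence
\begin{equation}\label{eq:moments}
\E[ye^{-\ii k\cdot x}]=\gamma_k\theta_k,\qquad
\E[e^{\ii ty-\ii k\cdot x}]=\gamma_ke^{-t^2/2c}\Psi_f(k,t).
\end{equation}
The factor $\gamma_k$ is common to all these moments. Moreover, $\Psi_f(k,\cdot)$ is never very small, even if $\theta_k=0$. The next lemma quantifies this.

Let $S_0=\{|k|\le1\}$ and $S_j=\{2^{j-1}<|k|\le2^j\}$. Fix a smooth radial function $\chi:\mathbb R^d\to[0,1]$ that equals one on $\{|u|\le1/2\}$ and zero on $\{|u|\ge1\}$. Put $\Pi_jf=\sum_k\chi(2^{-j}k)\theta_ke^{\ii k\cdot x}$.

\begin{lemma}\label{lem:schedule}
For $\cH$, fix $\beta\in(1+d/2,\alpha)$. With sufficiently large constants $A,C\ge1$, define for $j\ge0$
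\[
\begin{array}{l|cccc}
\cF&\tau_j&T_j&\rho_j&w_j\\\hline
\cH&C2^{-j\alpha}&A2^j&2^{-j(\beta-d/2)}&C^{-1}2^{-j\beta}\\
\cE_q,\ q>1&Be^{-a2^{(j-1)q}}&1&2^{-j}&e^{-C(j+1)2^j}
\end{array}
\]
and let $\tau_{-1}=B$. Then, for all $f\in\cF$ and $k\in S_j$,
\begin{gather}
\|f-\Pi_jf\|_\infty\le\tau_j,\qquad \rho_j\|\Psi_f(k,\cdot)\|_{[T_j]}\ge w_j,\label{eq:sched1}\\
\sum_{j\ge0}\rho_j^2T_j^2<\infty,\qquad\sum_{j\ge0}(\tau_{j-1}/w_j)^2<\infty.\label{eq:sched2}
\end{gather}
\end{lemma}
Appendix \ref{app:schedule} contains the proof. To calibrate the frequencies in $S_j$, we use precision $T_j^2$ on a fraction $\rho_j^2$ of the evaluations. By \eqref{eq:sched2}, this multiplies the cost only by a constant.

\subsection{Confidence band and LSE}
Fix $K=2^J$ and $\delta\in(0,1)$. In round $r$, put $n=2^r\lceil\epsilon^{-2}\rceil$ and $\ell=\log(2rK/\delta)$. The \emph{main sample} consists of $n$ evaluations of precision one. For $0\le j\le J$, the \emph{$j$th calibration sample} consists of $n_j=\lceil n\rho_j^2\rceil$ evaluations of precision $c_j=\min\{T_j^2,\bar c\}$. All requested inputs are independent and uniform.

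Let $P_k$ be the average of $ye^{-\ii k\cdot x}$ over the main sample. For $k\in S_j$, let $Q_k(t)$ be the average of $e^{\ii ty-\ii k\cdot x}$ over the $j$th calibration sample. Call $(\tilde f,\tilde g)\in\cF\times\cG$ \emph{compatible} if, for all $j\le J$ and $k\in S_j$,
\begin{equation}\label{eq:compat}
|P_k-\tilde\gamma_k\tilde\theta_k|\le C_0\sqrt{\ell/n},\qquad
\|Q_k-\tilde\gamma_ke^{-t^2/2c_j}\Psi_{\tilde f}(k,\cdot)\|_{[T_j]}\le C_0\sqrt{\ell/n_j}.
\end{equation}
Here $C_0=C_0(B,d)$ is a large constant. Each candidate $\tilde g$ gives an estimator and a radius,
\[
F_{\tilde g}(x)=\sum_{|k|\le K}\chi(k/K)\frac{P_k}{\tilde\gamma_k}e^{\ii k\cdot x},\qquad
{\rm rad}(\tilde g)=\tau_J+C_0\Big(\sqrt{\frac{V_K(\tilde g)\ell}n}+\frac{V_K(\tilde g)\ell}n\Big).
\]
Let $l_r(x)=\inf\{F_{\tilde g}(x)-{\rm rad}(\tilde g)\}$ and $u_r(x)=\sup\{F_{\tilde g}(x)+{\rm rad}(\tilde g)\}$, taken over compatible pairs. If there is no such pair, or if one has $V_K(\tilde g)=\infty$, set $l_r=-\infty$ and $u_r=\infty$. As in \citet{inatsu2019}, we classify by
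\begin{equation}\label{eq:class}
H_r=\{x\in\Omega:l_r(x)>h-\epsilon\},\qquad L_r=\{x\in\Omega:u_r(x)<h+\epsilon\}.
\end{equation}

\subsection{Proposed algorithm}
Algorithm \ref{alg:1} doubles the sample size until all points are classified. It is not told $b$, $\eta$ or any other measure of the size of the input error.

\begin{algorithm}[ht]
\caption{LSE under hidden input uncertainty}\label{alg:1}
\begin{algorithmic}[1]
\REQUIRE Class $\cF$, parameters $h,\epsilon,\delta,J,\bar c$
\FOR{$r=1,2,\ldots$}
\STATE Collect the main sample and the calibration samples
\STATE Compute $H_r$ and $L_r$ by \eqref{eq:compat} and \eqref{eq:class}
\STATE If $H_r\cup L_r=\Omega$, stop and return $\widehat H=H_r$, $\widehat L=\Omega\setminus H_r$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Extensions}
We describe two extensions. One allows several input devices. The other treats Mat\'ern paths without precise evaluations.

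\subsection{Cost-dependent input uncertainty}
Suppose that there are $m$ devices, each with its own unknown distribution in $\cG$ and its own surcharge per trial. Run one copy of Algorithm \ref{alg:1} per device, with $\delta/m$ in place of $\delta$. Always advance the copy whose expenditure after its next trial would be smallest, and return the first answer. The total cost is at most $m$ times that of the cheapest copy, and a union bound preserves accuracy. It therefore suffices to analyze one device.

\subsection{Mat\'ern paths at a fixed noise level}\label{sec:matern}
A Mat\'ern path has many high frequencies with independent phases, and these can replace precise evaluations. Let $c=1$, and let ${\rm He}_1,{\rm He}_2,{\rm He}_3$ be the polynomials $y$, $y^2-1$, $y^3-3y$. For uniform $x$,
\begin{equation}\label{eq:hermite}
\E[{\rm He}_p(y)e^{-\ii k\cdot x}\mid f]=\gamma_k\widehat{f^p}(k).
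\end{equation}
Since $\gamma_k$ cancels in ratios and $\gamma_0=1$, we can estimate
\[
\varrho(k)=\frac{\widehat{f^2}(k)}{\theta_k},\qquad
R_p(k)=\frac{\widehat{f^p}(k)}{p\,\theta_k}-\widehat{f^{p-1}}(0)\qquad(p=2,3).
\]
Let $z_i=iWe_1$ for $i=1,\dots,N$, where $N$ and $W$ are large integers. For $e\in\{\pm e_1,\dots,\pm e_d\}$ and nonzero $k,k+e$ of norm at most $K$, define
\[
X(k)=\frac1N\sum_iR_2(z_i+k)R_2(z_i),\qquad
X_p(k,e)=\frac1N\sum_iR_p(z_i+k)R_2(z_i)R_2(z_i-e).
\]
Write $\mathcal B=\theta_k\theta_e\overline{\theta_{k+e}}$. We will prove that
\begin{equation}\label{eq:speckle}
X(k)\approx|\theta_k|^2,\qquad X_2(k,e)\approx\mathcal B+\overline{\mathcal B},\qquad
X_3(k,e)\approx\varrho(k)\mathcal B+\varrho(k+e)\overline{\mathcal B}.
\end{equation}
These relations determine the moduli and the phases of the $\theta_k$, which leads to Algorithm \ref{alg:2}.

\begin{algorithm}[ht]
\caption{LSE for Mat\'ern paths at a fixed noise level}\label{alg:2}
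\begin{algorithmic}[1]
\REQUIRE Threshold $h$, integers $K,N,W,n$
\STATE Evaluate $n$ uniform inputs, and estimate \eqref{eq:hermite} by sample averages
\STATE Form the plug-in estimates of $\theta_0$, $\varrho$, $X$, $X_2$, $X_3$ and $\arg\theta_e=\arg(\gamma_e\theta_e)$
\STATE Estimate $|\theta_k|$ by $|X(k)|^{1/2}$, and $\mathcal B$ by $(X_3-\varrho(k+e)X_2)/(\varrho(k)-\varrho(k+e))$
\STATE Propagate $\arg\theta_{k+e}=\arg\theta_k+\arg\theta_e-\arg\mathcal B$ along shortest lattice paths from the origin
\STATE Classify by comparing the estimate of $\sum_{|k|\le K}\theta_ke^{\ii k\cdot x}$ (its real part) with $h$
\end{algorithmic}
\end{algorithm}

\section{Theoretical results}
We state five theorems. The first two concern the accuracy and the cost of Algorithm \ref{alg:1}, with $\cF$ as in Lemma \ref{lem:schedule}.

\begin{theorem}\label{thm:acc}
For all $f\in\cF$, $g\in\cG$, $J\ge0$ and $\bar c\ge1$, the probability that Algorithm \ref{alg:1} returns a partition that is not $\epsilon$-accurate is at most $\delta$.
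\end{theorem}

\begin{theorem}\label{thm:cost}
Let either $\cF=\cH$ and $\bar c\ge\epsilon^{-2/\alpha}$, or $\cF=\cE_q$ with $q>1$ and $\bar c\ge1$. There are $C_*,C,\epsilon_0>0$, depending only on $\cF$, such that the following holds. Let $\epsilon\le\epsilon_0$, let $J$ be the least index with $\tau_J\le\epsilon/C_*$, and let $K=2^J$. For all $f\in\cF$ and all $g\in\cG$ with $V=V_K(g)<\infty$, with probability at least $1-\delta$, Algorithm \ref{alg:1} returns an $\epsilon$-accurate partition at a total cost of at most
\[
C\,\epsilon^{-2}\,V\log\frac{K\log V}{\delta}.
\]
\end{theorem}
The proofs are in Appendices \ref{app:acc} and \ref{app:cost}. Here $K\asymp\epsilon^{-1/\alpha}$ for $\cH$, and $K\asymp(\log(1/\epsilon))^{1/q}$ for $\cE_q$.

Next we compare with all strategies, which may choose inputs and precisions adaptively and at random. Take $\Omega=D$, $h=0$ and $\delta\le1/4$. Let $\Cost(\epsilon,\bar c)$ be the infimum of the budgets within which a single strategy is $\epsilon$-accurate with probability at least $1-\delta$ for every $(f,g)\in\cF\times\cG_b$. Define $\Known(\epsilon,\bar c)$ in the same way, but let the strategy depend on $g$. For the lower bounds, we assume that $B$ is large enough given the other parameters of $\cF$, and that $\eta\le\eta_0$ for an absolute constant $\eta_0\le1/2$. All statements below are for sufficiently small $\epsilon$.

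\begin{theorem}\label{thm:minimax}
Let $\cF=\cH$.
\begin{enumerate}
\item[(i)] For every $\bar c\in[1,\infty]$, $\ \Known(\epsilon,\bar c)\asymp\epsilon^{-2-(2b+d)/\alpha}\log\frac1{\epsilon\delta}$.
\item[(ii)] If $\bar c\ge\epsilon^{-2/\alpha}$, then $\Cost(\epsilon,\bar c)\asymp\Known(\epsilon,\bar c)$.
\item[(iii)] For fixed $\delta$, uniformly in $\bar c\in[1,\infty]$,
\[
\log\Cost(\epsilon,\bar c)\asymp\log\frac1\epsilon+\epsilon^{-1/\alpha}\log\Big(1+\frac{\epsilon^{-1/\alpha}}{\bar c}\Big).
\]
\end{enumerate}
\end{theorem}
Thus the cost is polynomial in $1/\epsilon$ exactly when $\bar c$ is at least of order $\epsilon^{-2/\alpha}/\log(1/\epsilon)$. One logarithmic factor above this level, knowing $g$ is worth only a constant factor. When the noise level is fixed, there is a second threshold, this time in the smoothness of $f$.

\begin{theorem}\label{thm:entire}
Let $\cF=\cE_q$ and fix $\delta$. Then
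\begin{align*}
\Cost(\epsilon,1)&\lesssim\epsilon^{-2}(\log(1/\epsilon))^{(2b+d)/q}\log\log(1/\epsilon)&&\text{if }q>1,\\
\log\Cost(\epsilon,1)&\gtrsim(\log(1/\epsilon))^{1/q}\log\log(1/\epsilon)&&\text{if }q\le1.
\end{align*}
In contrast, $\Known(\epsilon,1)$ satisfies the first bound for every $q>0$.
\end{theorem}
Both theorems are proved in Appendix \ref{app:minimax}. The case $q=1$ shows that even analyticity does not give a polynomial worst-case cost. The last theorem shows that the usual GP priors nevertheless do. Probabilities now include the draw of $f$.

\begin{theorem}\label{thm:gp}
Let $\bar c=1$ and $g\in\cG_b$, and let $\Omega$ and $h$ be arbitrary.
\begin{enumerate}
\item[(i)] For the Gaussian kernel, Algorithm \ref{alg:1} with a suitable class $\cE_2$ returns, with probability at least $1-\delta$, an $\epsilon$-accurate partition at a cost of at most
$C_\delta\,\epsilon^{-2}(\log(1/\epsilon))^{b+d/2}\log\log(1/\epsilon)$.
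\item[(ii)] For a Mat\'ern kernel with any $\nu>0$, Algorithm \ref{alg:2} with suitable parameters is $\epsilon$-accurate with probability at least $1-\delta$. Its cost and its number of arithmetic operations are at most $(\epsilon\delta)^{-C}$.
\end{enumerate}
In both cases the parameters of the algorithm are the same for all $g\in\cG_b$.
\end{theorem}
Appendix \ref{app:gp} contains the proof. For the Gaussian kernel, Theorem \ref{thm:cost} also gives a polynomial cost under Gaussian input errors, because then $\log V_K=O(K^2)=O(\log(1/\epsilon))$.

\section{Conclusion}
We determined the cost of LSE when both the realized inputs and their distribution are hidden. Output precision of order $\epsilon^{-2/\alpha}$ fully replaces knowledge of the input distribution, whereas slightly lower precision makes the worst-case cost superpolynomial. For the Gaussian and Mat\'ern priors, a fixed noise level suffices.

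The results have limits. The input error is additive with a distribution that does not depend on $x$, and the output noise distribution is known. The constants in Theorem \ref{thm:cost} come from a compactness argument, and we do not claim that Algorithm \ref{alg:1} is computationally efficient. The exponent in Theorem \ref{thm:gp}(ii) is not optimized, and its best value remains open.

\section*{Appendix}
\setcounter{section}{0}
\renewcommand{\thesection}{\Alph{section}}
\numberwithin{equation}{section}

\section{Proof of Lemma \ref{lem:schedule}}\label{app:schedule}
We need a stationary phase bound and an extrapolation inequality.

\begin{lemma}\label{lem:phase}
There is $A\ge1$ such that $\|\Psi_f(k,\cdot)\|_{[T]}\gtrsim T^{-d/2}$ for all $f\in\cH$ and $T\ge A\max\{1,|k|\}$.
\end{lemma}
\begin{proof}
By lowering $\alpha$ slightly, we may assume that it is not an integer. By {\sf (A2)}, $\nabla^2f(x^*)\preceq-2\kappa I$. Hence there is $r\in(0,1)$, depending only on $\cH$, such that $\nabla^2f\preceq-\kappa I$ within distance $3r$ of $x^*$. Fix $\phi\in C_c^\infty(-\kappa r^2,\kappa r^2)$ with $\phi(0)=1$. By {\sf (A2)}, the function $G=\phi(f-f(x^*))$ is supported within distance $r$ of $x^*$. For $t\in[T/3,2T/3]$, we claim that
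\begin{equation}\label{eq:I}
I(t)=\int Ge^{\ii t\varphi}dx,\quad\varphi(x)=f(x)-k\cdot x/t,\qquad\text{satisfies}\qquad|I(t)|\gtrsim t^{-d/2}.
\end{equation}
We work in local coordinates and omit the factor $(2\pi)^{-d}$. Since $|k|/t\le3/A$, for large $A$ the function $\varphi$ has a critical point $x_0$ with $|x_0-x^*|\le3/(A\kappa)\le r$. On the support of $G$ we have $|\nabla\varphi(x)|\ge\kappa|x-x_0|$. For $M\ge1$, put $\lambda_i=2^iM/\sqrt t$ and $\chi_1(u)=\chi(u/2)-\chi(u)$, and split $I(t)$ by
\[
1=\chi((x-x_0)/\lambda_0)+\sum_{i\ge0}\chi_1((x-x_0)/\lambda_i).
\]

In the sum, only terms with $\lambda_i\le4r$ contribute. Substitute $x=x_0+\lambda_iu$ in such a term. The amplitude and the phase $\lambda_i^{-2}(\varphi(x_0+\lambda_iu)-\varphi(x_0))$ are uniformly bounded in $C^\alpha(\{|u|\le3\})$. The gradient of the phase is at least $\kappa/2$ on the support of the amplitude. Take a finite partition of unity, use the phase as one coordinate on each piece, and integrate out the others. This leaves the Fourier transform, at $t\lambda_i^2$, of a function with bounded support and bounded $C^{\alpha-1}$ norm. The term is therefore $O(\lambda_i^d(t\lambda_i^2)^{1-\alpha})$. As $2\alpha>d+2$, these terms sum to $O(t^{-d/2}M^{d+2-2\alpha})$.

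In the first term, substitute $x=x_0+u/\sqrt t$. For fixed $M$, its modulus is
\[
t^{-d/2}\Big|\int\chi(u/M)e^{\ii u^\top\Sigma u/2}du+o(1)\Big|,\qquad\Sigma=\nabla^2f(x_0),
\]
uniformly as $A\to\infty$. Here we used $t\ge A/3$, $G(x^*)=1$ and the equicontinuity of the Hessians. As $M\to\infty$, the modulus of this Fresnel integral tends to $(2\pi)^{d/2}|\det\Sigma|^{-1/2}$, uniformly for $-CI\preceq\Sigma\preceq-\kappa I$. Choosing first $M$ and then $A$ proves \eqref{eq:I}.

By Fourier inversion, $I(t)=\int v(u)\Psi_f(k,t+u)du$, where $|v|$ is a fixed rapidly decreasing function. Since $|\Psi_f|\le1$, the range $|u|>T/3$ contributes $O(T^{-d})$. Minkowski's inequality on $[T/3,2T/3]$ gives $T^{-d/2}\lesssim\|\Psi_f(k,\cdot)\|_{[T]}+T^{-d}$. Enlarging $A$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:extra}
Let $E$ be the Fourier transform of a complex measure on $[-B,B]$ of total variation at most $2$. For $0<s\le T$ and any integer $p\ge16eBT$,
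\[
\|E\|_{[T]}\le(8T/s)^p\|E\|_{[s]}+4\cdot2^{-p}.
\]
\end{lemma}
\begin{proof}
The Taylor polynomial $P$ of degree $p-1$ satisfies $|E(t)-P(t)|\le2(eBt/p)^p$ for $t\ge0$. Expansion in Legendre polynomials gives $\max_{[0,s]}|P|\le p\|P\|_{[s]}$. The extremal growth of Chebyshev polynomials gives $\max_{[0,T]}|P|\le(4T/s)^p\max_{[0,s]}|P|$. Hence
\[
\|E\|_{[T]}\le(8T/s)^p\big\{\|E\|_{[s]}+2(eBs/p)^p\big\}+2(eBT/p)^p ,
\]
which implies the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:schedule}]
The bound on $f-\Pi_jf$ is Jackson's estimate for $\cH$, and follows by summing the coefficients for $\cE_q$. The two series in \eqref{eq:sched2} converge because $1+d/2<\beta<\alpha$ in the first case and $q>1$ in the second. For $\cH$, the remaining inequality is Lemma \ref{lem:phase}.

The class $\cE_q$ is contained in a class of the form $\cH$, so Lemma \ref{lem:phase} applies with $T=A2^j$. Apply Lemma \ref{lem:extra} with $s=1$ and $p=C'2^j$, where the integer $C'$ is so large that $4\cdot2^{-p}$ is at most half of the lower bound in Lemma \ref{lem:phase}. This gives $\|\Psi_f(k,\cdot)\|_{[1]}\gtrsim(8T)^{-p}T^{-d/2}$, as required.
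\end{proof}

\section{Proof of Theorem \ref{thm:acc}}\label{app:acc}
\begin{proof}
Let $\mathcal A$ be the event that, in every round, the true pair $(f,g)$ is compatible and, if $V=V_K(g)<\infty$,
\begin{equation}\label{eq:oracle}
\|F_g-f\|_\infty\le{\rm rad}(g).
\end{equation}
On $\mathcal A$ we have $l_r\le f\le u_r$, so any returned partition is $\epsilon$-accurate. It suffices to show that round $r$ fails with probability at most $\delta/(2r^2)$.

The means of $P_k$ and $Q_k$ are given by \eqref{eq:moments}. The summands of $P_k$ are sub-Gaussian. Those of $Q_k$ have Hilbert norm one, so $\E\|Q_k-\E Q_k\|_{[T_j]}\le n_j^{-1/2}$, and McDiarmid's inequality applies to this norm. Thus, for any given $C'$, each inequality in \eqref{eq:compat} fails with probability at most $e^{-C'\ell}$ if $C_0$ is large.

Next, $F_g(x)=n^{-1}\sum_iy_iG(x-x_i)$ with $G(x)=\sum_{|k|\le K}\chi(k/K)\gamma_k^{-1}e^{\ii k\cdot x}$, and $\E F_g=\Pi_Jf$. Since $|\gamma_k|\le1$, we have $\|G\|_2^2\le V$ and $\|G\|_\infty\le V$. The $p$th absolute moment of a summand is therefore at most $p!\,C^pV^{p-1}$ for $p\ge2$. Bernstein's inequality bounds the deviation at a fixed $x$ by $C(\sqrt{V\ell/n}+V\ell/n)$, outside probability $e^{-C'\ell}$. A trigonometric polynomial of degree $K$ is bounded by twice its maximum on a grid of $CK^d$ points. A union bound over the grid and the frequencies finishes the proof.
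\end{proof}

\section{Proof of Theorem \ref{thm:cost}}\label{app:cost}
The main step is a global Lipschitz stability estimate. Its constant does not depend on $J$ or on the input distribution.

\begin{lemma}\label{lem:stab}
Let $f,\tilde f\in\cF$. Let $m_k=1+\mu_k$, $|k|\le2^J$, be complex numbers with $m_0=1$ and $m_{e_l}>0$ for all $l$. Define
\begin{align*}
R^2&=\sum_{j\le J}\sum_{k\in S_j}\Big(|m_k\tilde\theta_k-\theta_k|^2+\rho_j^2\|m_k\Psi_{\tilde f}(k,\cdot)-\Psi_f(k,\cdot)\|^2_{[T_j]}\Big),\\
M^2&=\sum_{j\le J}\sum_{k\in S_j}w_j^2|\mu_k|^2 .
\end{align*}
Then $\|\tilde f-f\|_2+M\lesssim R+\tau_J$.
\end{lemma}
\begin{proof}
Put $\Delta=\|\tilde f-f\|_2$. We have $\mu_k\Psi_{\tilde f}=(m_k\Psi_{\tilde f}-\Psi_f)-(\Psi_{\tilde f}-\Psi_f)$. By Parseval's identity,
\[
\sum_k|\Psi_{\tilde f}(k,t)-\Psi_f(k,t)|^2=\|e^{\ii t\tilde f}-e^{\ii tf}\|_2^2\le t^2\Delta^2 .
\]
Together with \eqref{eq:sched1} and \eqref{eq:sched2}, this gives
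\begin{equation}\label{eq:M}
M^2\le2R^2+2\Delta^2\sum_j\rho_j^2T_j^2\lesssim R^2+\Delta^2 .
\end{equation}
By \eqref{eq:sched1}, the frequencies $|k|>2^j$ of a member of $\cF$ have $L^2$ norm at most $\tau_j$. Also $\tilde\theta_k-\theta_k=(m_k\tilde\theta_k-\theta_k)-\mu_k\tilde\theta_k$. Hence, for every $i\ge0$,
\begin{equation}\label{eq:tail}
\Big(\sum_{|k|>2^i}|\tilde\theta_k-\theta_k|^2\Big)^{1/2}\le R+2\tau_J+M\sup_{j>i}\frac{\tau_{j-1}}{w_j}.
\end{equation}
The supremum tends to zero as $i\to\infty$.

By \eqref{eq:M}, it remains to prove $\Delta\lesssim R+\tau_J$. Suppose that this fails. Then there is a sequence of instances, indexed by $n$, with $(R_n+\tau_{J_n})/\Delta_n\to0$. Since $\Delta_n\le2B$, we have $R_n\to0$ and $J_n\to\infty$. By \eqref{eq:M}, $M_n/\Delta_n$ is bounded. By \eqref{eq:tail}, the functions $(\tilde f_n-f_n)/\Delta_n$ are relatively compact in $L^2$. Along a subsequence, $f_n\to f\in\cF$ and $\tilde f_n\to\tilde f\in\cF$ uniformly, and
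\[
\Delta_n\to\Delta,\qquad(\tilde f_n-f_n)/\Delta_n\to v\ \text{in }L^2,\qquad\mu_{n,k}/\Delta_n\to\lambda_k\ \text{for each }k .
\]
Here $v$ is real, $\|v\|_2=1$, $\lambda_0=0$ and each $\lambda_{e_l}$ is real. By Fatou's lemma, $\sum_j\sum_{k\in S_j}w_j^2|\lambda_k|^2<\infty$.

Let $\E_s$ denote integration against the probability density proportional to $e^{sf}$, and let $z=x-x^*$. Since $-C|z|^2\le f(x)-f(x^*)\le-\kappa|z|^2$, this density is at most $Cs^{d/2}e^{-s\kappa|z|^2}$ for $s\ge1$. Hence, for continuous $F$, as $s\to\infty$,
\begin{equation}\label{eq:laplace}
\E_sF\to F(x^*),\qquad s\,\E_s\big[|F-F(x^*)|\,|z|^2\big]\to0 .
\end{equation}

\emph{Case 1: $\Delta>0$.} With $m_k=1+\Delta\lambda_k$, we obtain $m_k\tilde\theta_k=\theta_k$, and $m_k\Psi_{\tilde f}(k,t)=\Psi_f(k,t)$ for $t$ in an interval. Both sides are entire in $t$, so the identity holds at $t=-\ii s$. Divide it by the identity for $k=0$ and let $s\to\infty$. By \eqref{eq:laplace}, applied to $f$ and to $\tilde f$, we get $m_k=e^{\ii k\cdot(\tilde x^*-x^*)}$. Since $m_{e_l}\ge0$ for all $l$, it follows that $\tilde x^*=x^*$. Then all $m_k$ equal one and $\tilde f=f$, contradicting $\Delta>0$.

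\emph{Case 2: $\Delta=0$.} Divide the residuals in $R_n$ by $\Delta_n$ and pass to the limit. The remainder in the linearization of $\Psi_{\tilde f_n}-\Psi_{f_n}$ is at most $t^2\Delta_n^2/2$, so
\begin{equation}\label{eq:lin}
\widehat v(k)=-\lambda_k\theta_k,\qquad\lambda_k\Psi_f(k,t)+\ii t\int ve^{\ii tf-\ii k\cdot x}dx=0 .
\end{equation}
The second identity again extends to all complex $t$. By the Cauchy--Schwarz inequality and \eqref{eq:sched2},
\begin{equation}\label{eq:l1}
\sum_k|\lambda_k\theta_k|\le\sum_j\tau_{j-1}\Big(\sum_{k\in S_j}|\lambda_k|^2\Big)^{1/2}\lesssim\Big(\sum_j\sum_{k\in S_j}w_j^2|\lambda_k|^2\Big)^{1/2}<\infty .
\end{equation}
Thus $v$ is continuous. At $t=-\ii s$, \eqref{eq:lin} reads
\[
\lambda_k\E_s[e^{-\ii k\cdot z}]=-s\,\E_s[ve^{-\ii k\cdot z}].
\]
The case $k=0$ gives $\E_sv=0$ for all $s>0$, and hence $v(x^*)=0$. For fixed $k$, we have $e^{-\ii k\cdot z}=1-\ii\sum_lk_l\sin z_l+O(|z|^2)$. Therefore \eqref{eq:laplace} yields
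\[
\lambda_k=\ii\sum_lk_l\,s\,\E_s[v\sin z_l]+o(1)\qquad(s\to\infty).
\]
For $k=e_l$ the left side is real, while the first term on the right is purely imaginary. Hence $s\,\E_s[v\sin z_l]\to0$ for each $l$. It follows that every $\lambda_k$ vanishes. By \eqref{eq:lin}, $v=0$, contradicting $\|v\|_2=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cost}]
Work on the event $\mathcal A$ of Appendix \ref{app:acc}, and put $\tau=\epsilon/C_*$. Let $(\tilde f,\tilde g)$ be compatible. Set $m_k=\tilde\gamma_k/\gamma_k$ and $E_k=\tilde\gamma_k\Psi_{\tilde f}(k,\cdot)-\gamma_k\Psi_f(k,\cdot)$. By {\sf (A1)}, Lemma \ref{lem:stab} applies. Since both pairs satisfy \eqref{eq:compat},
\begin{equation}\label{eq:resid}
|\tilde\gamma_k\tilde\theta_k-\gamma_k\theta_k|\le2C_0\sqrt{\ell/n},\qquad
\rho_j\|e^{-t^2/2c_j}E_k\|_{[T_j]}\le2C_0\sqrt{\ell/n}.
\end{equation}
Thus $R\le3C_0\Gamma\sqrt{V\ell/n}$, where $\Gamma=\max_{j\le J}e^{T_j^2/2c_j}$. Consider a round with
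\begin{equation}\label{eq:stop}
\Gamma^2V\ell/n\le\tau^2 .
\end{equation}
Lemma \ref{lem:stab} gives $M\lesssim\tau$. Since $w_j$ decreases and $\tau<\tau_{J-1}$, we have $(\sum_k|\mu_k|^2)^{1/2}\lesssim\tau_{J-1}/w_J$. By \eqref{eq:sched2}, this is at most $1/2$ for small $\epsilon$. Hence $V_K(\tilde g)\le4V$, so ${\rm rad}(g)+{\rm rad}(\tilde g)\lesssim\tau$. Moreover, arguing as in \eqref{eq:l1},
\[
\|F_{\tilde g}-F_g\|_\infty\le2\sum_{|k|\le K}\Big(|\theta_k|+\frac{C_0\sqrt{\ell/n}}{|\gamma_k|}\Big)|\mu_k|\lesssim M+\sqrt{V\ell/n}\lesssim\tau .
\]
With \eqref{eq:oracle}, this gives $u_r-l_r\le C\tau$ on $D$, where $C$ does not depend on $C_*$. Take $C_*\ge C$. Then $u_r-l_r\le\epsilon$, so every point is classified in this round.

Under the assumptions of the theorem, $\Gamma$ is bounded by a constant. Condition \eqref{eq:stop} then holds once $2^r\ge CV\log(2rK/\delta)$, and the first such $r$ satisfies $2^r\lesssim V\log(K\delta^{-1}\log V)$. By \eqref{eq:sched2} and $K^2\lesssim\epsilon^{-2}$, a round costs at most $n+\sum_{j\le J}(n\rho_j^2+1)T_j^2\lesssim n$. Summing over the rounds proves the theorem.
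\end{proof}

\section{Proofs of Theorems \ref{thm:minimax} and \ref{thm:entire}}\label{app:minimax}
For a frequency $K$, write $\Lambda=K\log(1+K/\bar c)$. Multiplying $K$ by a constant changes $\Lambda$ by at most a constant factor.

\subsection{Upper bounds}
On $\cG_b$ we have $V_K\lesssim K^{2b+d}$. If $g$ is known, comparing $F_g$ with $h$ and using \eqref{eq:oracle} gives the upper bounds on $\Known$. This step needs only the bound on $f-\Pi_Jf$, so it is valid for all $q>0$. Algorithm \ref{alg:1}, interrupted at the budget of Theorem \ref{thm:cost}, gives the upper bounds in Theorem \ref{thm:minimax}(ii) and Theorem \ref{thm:entire}.

For Theorem \ref{thm:minimax}(iii), we repeat the proof of Theorem \ref{thm:cost}. If $\bar c\ge K$, then $\log\Gamma\lesssim1+K^2/\bar c\lesssim1+\Lambda$. If $\bar c<K$, apply Lemma \ref{lem:extra} to $E_k$ with $T=T_j$, $s=\min\{T_j,\sqrt{\bar cK}\}$ and $p=\lceil16eBAK\rceil$. Here $s^2/c_j\le K$, $T_j/s\le A\sqrt{K/\bar c}$ and $K\lesssim\Lambda$. By \eqref{eq:resid},
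\[
\rho_j\|E_k\|_{[T_j]}\le(8T_j/s)^{p+1}e^{K/2}\,2C_0\sqrt{\ell/n}+4\cdot2^{-K}\le2C_0e^{C\Lambda}\sqrt{\ell/n}+4\cdot2^{-K}.
\]
The last term contributes at most $4\sqrt V2^{-K}\le\tau$ to $R$, so the proof goes through with $\Gamma=e^{C\Lambda}$. In both cases, \eqref{eq:stop} is reached at a cost whose logarithm is $O(\log(1/\epsilon)+\Lambda)$.

\subsection{Lower bound for a known distribution}
We use the following fact twice. If $f_0\in C^2$ satisfies {\sf (A2)} with $2\kappa$, then every $f$ close enough to $f_0$ in $C^2$ satisfies it with $\kappa$. Indeed, the maximizer of $f$ is close to that of $f_0$. On a fixed small ball around the latter, $\nabla^2f\preceq-2\kappa I$, and outside this ball uniform closeness suffices.

\emph{Construction.} Take a smooth $f_0$ that vanishes on $[0,1]^d$ and satisfies {\sf (A2)} with $2\kappa$. Fix an integer $m>b$, and let $\lambda$ be a large constant multiple of $\epsilon^{1/\alpha}$. Let ${\sf T}_u$ be translation by $ue_1$, and let
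\[
{\sf D}=\prod_{i=0}^{m-1}(I-{\sf T}_{2^i\lambda})=\sum_{i=0}^{2^m-1}\pm{\sf T}_{i\lambda}.
\]
The signs form the Prouhet--Thue--Morse sequence, and half of them are positive. Place $M\asymp\lambda^{-d}$ disjoint boxes in $[0,1]^d$, each a row of $2^m$ cubes of side $\lambda$ in the direction $e_1$. In the first cube of box $p$, put a rescaled copy $\psi_p$ of a fixed smooth radial bump with values in $[0,1]$ that equals one near its center. For $\omega\in\{\pm1\}^M$, let
\[
f_\omega=f_0+2\epsilon\sum_p\omega_p{\sf D}\psi_p .
\]
Since $\alpha>2$, these functions belong to $\cH$ for small $\epsilon$. An $\epsilon$-accurate partition determines $\omega$. Let $\omega^p$ be $\omega$ with its $p$th sign reversed. The bumps have disjoint supports, so every function $\phi$ satisfies
\begin{equation}\label{eq:thue}
\phi(f_\omega)-\phi(f_{\omega^p})=\omega_p{\sf D}[\phi(2\epsilon\psi_p)-\phi(-2\epsilon\psi_p)].
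\end{equation}

With probability $1/2$, let $\xi$ be uniform. Otherwise let $\xi\sim\mathcal N(0,2GI)$ modulo $2\pi$, where $G$ is a gamma variable with shape $b/2$ and scale one ($G=0$ if $b=0$). Then $\gamma_k=\langle k\rangle^{-b}/2$ for $k\ne0$, so $g\in\cG_b$. Furthermore,
\[
\|{\sf D}g\|_{\rm TV}\lesssim\E\min\{1,(\lambda/\sqrt G)^m\}\lesssim\lambda^b .
\]

\emph{One trial.} Fix $(x,c)$, and let $\pi_\omega$ be the density of $\sqrt c\,y$. Let $\varphi$ be the standard normal density, $\vartheta=2\epsilon\sqrt c$, and $S(u)=\max_{|v|\le\vartheta}\varphi(u-v)$. For $|v|\le\vartheta$, we have $|\varphi(u-v)-\varphi(u+v)|\le S(u)\min\{1,2\vartheta|u|\}$. Apply \eqref{eq:thue}, move ${\sf D}$ onto the symmetric measure $g$, and use the disjointness of the supports of the $\psi_p$. This gives
\[
\sum_p|\pi_\omega(u)-\pi_{\omega^p}(u)|\lesssim\lambda^bS(u)\min\{1,2\vartheta|u|\}.
\]
At a uniform input, the distribution of $\sqrt cf_\omega$ dominates a constant multiple of the sum of the point masses at $\pm\vartheta$ and the uniform distribution on $[-\vartheta,\vartheta]$. This holds because the bump has a plateau and a Lipschitz radial profile. Consequently, $\pi_\omega\gtrsim S/(1+\vartheta)$ for every $\omega$: use the point masses if $|u|\ge\vartheta$ or $\vartheta\le1$, and the uniform part otherwise. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence, we obtain
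\[
\sum_p{\rm KL}(\pi_\omega\|\pi_{\omega^p})\lesssim\lambda^{2b}(1+\vartheta)\int S(u)\min\{1,4\vartheta^2u^2\}du\lesssim\lambda^{2b}\vartheta^2=4\lambda^{2b}\epsilon^2c .
\]

\emph{All trials.} Let ${\rm P}_\omega$ be the distribution of the transcript of a successful strategy with budget $N$. The chain rule gives $\sum_p{\rm KL}({\rm P}_\omega\|{\rm P}_{\omega^p})\lesssim\lambda^{2b}\epsilon^2N$. On the other hand, for at least half of the indices $p$, the decoded sign vector equals $\omega^p$ with ${\rm P}_\omega$-probability at most $2\delta/M$. The same event has ${\rm P}_{\omega^p}$-probability at least $3/4$. For these $p$, we get ${\rm KL}({\rm P}_{\omega^p}\|{\rm P}_\omega)\ge\frac34\log\frac M{2\delta}-\log2$. Summing both bounds over $\omega$ yields $N\gtrsim\epsilon^{-2}\lambda^{-2b}M\log(M/\delta)$. Since $\Cost\ge\Known$, this proves Theorem \ref{thm:minimax}(i) and (ii).

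\subsection{Lower bound for an unknown distribution}\label{app:blind}
\emph{Construction.} Extend $\psi(u)=(1-4|u|/\pi)_+^2$ periodically from $[-\pi,\pi]$. Its $j$th Fourier coefficient is $1/12$ for $j=0$, and otherwise
\[
\frac8{\pi^2j^2}\Big(1-\frac{\sin(\pi j/4)}{\pi j/4}\Big)\gtrsim j^{-2}.
\]
Let $m(u)=e^{\ii\vartheta(u)}$, where $\vartheta$ is smooth and odd on $[-\pi,\pi]$, equals $0$ on $[0,\pi/4]$, and equals $\pi$ on $[3\pi/4,\pi]$. Then $m$ is smooth and periodic, with real Fourier coefficients of size $O(j^{-2})$. For a small absolute constant $\eta_0$, the functions
\[
\phi_+=(1-\eta_0)\psi+\eta_0,\qquad\phi_-=(1-\eta_0)\psi+\eta_0m=m\phi_+
\]
therefore have nonnegative Fourier coefficients and equal one at $0$. They are the characteristic functions of integer-valued variables $I_\pm$, and $|\phi_\pm|\ge\eta_0$.

Let $K$ be a positive multiple of $4$, and let $g_\pm$ be the distribution of $\xi_\pm=(\pi/K)I_\pm e_1$. Both distributions belong to $\cG_b$, and
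\begin{equation}\label{eq:flip}
\gamma_k^-=(-1)^j\gamma_k^+\qquad\text{whenever }j\in\mathbb Z,\ |k_1-jK|\le K/4 .
\end{equation}
Let $f_0$ be a multiple of $\sum_l\sin x_l$ that satisfies {\sf (A2)} with $2\kappa$, and let $f_\pm=f_0\pm2\epsilon\cos Kx_1$. These functions belong to $\cH$ for a suitable $K\asymp\epsilon^{-1/\alpha}$, and to $\cE_q$ for a suitable $K\asymp(\log(1/\epsilon))^{1/q}$. Since $f_\pm(0)=\pm2\epsilon$, no partition is $\epsilon$-accurate for both.

\emph{Matching moments.} Let $i\le p\le K/4$. Every frequency $k$ of $f_0^{p-i}\cos^iKx_1$ satisfies $|k_1-jK|\le K/4$ for some $j\equiv i\pmod2$. The binomial formula and \eqref{eq:flip} give
\begin{equation}\label{eq:match}
\E f_+^p(x+\xi_+)=\E f_-^p(x+\xi_-)\qquad(x\in D,\ p\le K/4).
\end{equation}
If $f_0$ is replaced by zero, this holds for every $p$. Thus, without {\sf (A2)}, the level set need not be identifiable even from noiseless outputs.

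\emph{One trial.} For measurable $F:\mathbb R\to[0,1]$, the function $v\mapsto\E F(v+Z/\sqrt c)$ extends to an entire function bounded by $e^{c({\rm Im}\,v)^2/2}$. We use Bernstein's theorem \citep[Theorem 8.2]{trefethen2013}: a function analytic and bounded by $M$ in the ellipse with foci $\pm B$ and semiminor axis $B\sinh u$ is within $2Me^{-pu}/(e^u-1)$ of a polynomial of degree $p$ on $[-B,B]$. By \eqref{eq:match}, the total variation distance between the two output distributions at any $(x,c)$ is at most
\[
4u^{-1}\exp\big(\bar cB^2\sinh^2(u)/2-Ku/4\big)\qquad(u>0).
\]
Let $\bar c<\infty$, $w=K/\bar c$ and $u=\log(1+w)/(4B^2)$. Since $\sinh u\le ue^u$ and $\sqrt{1+w}\log(1+w)\le w$, we have $\bar cB^2\sinh^2u\le Ku/4$. The distance is therefore at most $16B^2K\Lambda^{-1}e^{-\Lambda/(32B^2)}$.

\emph{All trials.} A strategy with budget $N$ makes at most $N$ trials. Coupling them one by one, the distance between the two transcripts is at most $N$ times this bound. For a successful strategy it is at least $1-2\delta\ge1/2$. Hence
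\[
\Cost(\epsilon,\bar c)\gtrsim K^{-1}\Lambda\,e^{\Lambda/(32B^2)}.
\]
For $\cE_q$ and $\bar c=1$, this is the lower bound of Theorem \ref{thm:entire}. For $\cH$, we also know that $\Cost\gtrsim\epsilon^{-2}$. This suffices for Theorem \ref{thm:minimax}(iii) when $\Lambda<1$. When $\Lambda\ge1$, the product of the two bounds gives $\Cost^2\gtrsim\epsilon^{-1}e^{\Lambda/(32B^2)}$, which completes the proof.\hfill$\square$

\section{Proof of Theorem \ref{thm:gp}}\label{app:gp}
\begin{proof}[Proof of (i)]
We first verify {\sf (A2)}. Let $\iota(x)=(\cos x_l,\sin x_l)_{l\le d}$. Write $f=f_1+v\cdot\iota$, where $v\in\mathbb R^{2d}$ has a density and is independent of $f_1$. The function $\Phi(v)=\max_x(f_1+v\cdot\iota)$ is convex. By Alexandrov's theorem, it is almost surely twice differentiable at $v$. Its gradient there is $\iota(x^*)$ for any maximizer $x^*$ of $f$. Thus, for some random $C'$, all $x$ and all small $u$,
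\[
f(x)+u\cdot\iota(x)\le\Phi(v+u)\le f(x^*)+u\cdot\iota(x^*)+C'|u|^2 .
\]
Taking $u=t(\iota(x)-\iota(x^*))$ with small $t>0$ gives $f(x)\le f(x^*)-\frac t2|\iota(x)-\iota(x^*)|^2$. This is {\sf (A2)} with a random $\kappa>0$.

Also, $\E\sum_k|\theta_k|e^{a|k|^2}<\infty$ for $a=a_0/2$. Hence there are deterministic $\kappa$ and $B$ for which $f\in\cE_2$ with probability at least $1-\delta/2$. Apply Theorem \ref{thm:cost} with $\delta/2$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $K$ be a large power of $\lceil1/(\epsilon\delta)\rceil$. In turn, let $N$, $W$ and $n$ be large powers of $K$, $N$ and $W$. The cost and the running time are then polynomial. Put $\sigma=\nu+d/2$.

We first make \eqref{eq:speckle} precise. Fix one of the averages $X,X_2,X_3$ and its arguments. Let $\mathcal Z_i$ be the set of two or three frequencies in its $i$th term, and let $\mathcal Z=\bigcup_i\mathcal Z_i$. Split $f=f_\circ+\zeta$, where $\zeta$ consists of the frequencies in $\mathcal Z\cup(-\mathcal Z)$. The variables $\theta_z$, $z\in\mathcal Z$, are independent of each other and of $f_\circ$. For $p\le3$,
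\begin{equation}\label{eq:chaos}
\E|\widehat{f_\circ^p}(z)|^2\lesssim\langle z\rangle^{-2\sigma}\qquad(z\in\mathbb Z^d).
\end{equation}
Indeed, the left side is a Fourier coefficient of $\E[f_\circ^p(0)f_\circ^p(x)]$. By Wick's formula, this is a polynomial with bounded coefficients in the covariance function of $f_\circ$. Since $2\sigma>d$, the convolution of $\langle z\rangle^{-2\sigma}$ with itself is $O(\langle z\rangle^{-2\sigma})$, which proves \eqref{eq:chaos}.

\emph{Step 1: linearization.} For $z\in\mathcal Z_i$, define
\[
\tilde R_p(z)=\frac1{\theta_z}\Big(\frac1p\widehat{f_\circ^p}(z)+\sum_{z'\in\mathcal Z_i\setminus\{z\}}\widehat{f_\circ^{p-1}}(z-z')\,\theta_{z'}\Big).
\]
Expanding $(f_\circ+\zeta)^p$ shows that $\theta_z(R_p(z)-\tilde R_p(z))$ consists of three parts:
\begin{itemize}
\item the terms of order at least two in $\zeta$;
\item the terms $\widehat{f_\circ^{p-1}}(z-z')\theta_{z'}$ for frequencies $z'\notin\mathcal Z_i$ of $\zeta$, all of which have $|z-z'|\ge W/2$;
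\item the term $\theta_z(\widehat{f_\circ^{p-1}}(0)-\widehat{f^{p-1}}(0))$, of modulus at most $|\theta_z|\,\|\zeta\|_2^2$.
\end{itemize}
The Gaussian variable $\zeta(x)$ has variance $O(NW^{-2\sigma})$. With \eqref{eq:chaos}, each part has expected modulus $O(NW^{-2\sigma})$. Also, $|\theta_z|\ge s_z/N\gtrsim N^{-1}(NW)^{-\sigma}$ outside probability $N^{-2}$. By Markov's inequality, with probability $1-O(1/N)$, all $z\in\mathcal Z$ satisfy
\[
|R_p(z)-\tilde R_p(z)|\le N^CW^{-\sigma},\qquad|\tilde R_p(z)|\le N^C,
\]
where $C$ does not depend on the choice of $W$. For $W$ a large power of $N$, replacing $R_p$ by $\tilde R_p$ thus changes the average by at most $1/N$.

\emph{Step 2: averaging over the phases.} Let $Y_i=\prod_{z\in\mathcal Z_i}\tilde R_{p(z)}(z)$ be the $i$th term after this replacement. Given $f_\circ$, the $Y_i$ are independent. Each is a linear combination of monomials $\prod_z\theta_z^{m_z}$ with integers $m_z\ge-1$. These monomials are integrable, because the reciprocal of a complex Gaussian variable has finite moments of every order below two. By rotation invariance, a monomial has mean zero unless all $m_z$ vanish. Consequently,
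\[
\E[Y_i\mid f_\circ]=\sum_\pi\prod_{z\in\mathcal Z_i}\widehat{f_\circ^{p(z)-1}}(z-\pi(z)),
\]
where $\pi$ ranges over the permutations of $\mathcal Z_i$ without fixed points. For $X(k)$ this equals $|\theta_k|^2$. For $X_p(k,e)$ it equals
\[
\widehat{f_\circ^{p-1}}(k)\,\theta_e\theta_{-k-e}+\widehat{f_\circ^{p-1}}(k+e)\,\theta_{-e}\theta_{-k}.
\]
With $f$ in place of $f_\circ$, these are exactly the right sides of \eqref{eq:speckle}. This last substitution has expected error $O(\sqrt NW^{-\sigma})$.

The numerator of $\tilde R_p(z)$, divided by $s_z$, is a Gaussian polynomial of degree at most three. It has bounded second moment, by \eqref{eq:chaos} and because $s_{z'}\asymp s_z$ within $\mathcal Z_i$. Hence it has bounded moments of every order. The product $\prod_{z\in\mathcal Z_i}s_z/|\theta_z|$ has a bounded moment of order $7/4$. H\"older's inequality gives $\E|Y_i|^{3/2}\lesssim1$.

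For independent centered real variables, \citet{vonbahr1965} proved $\E|\sum_iY_i'|^{3/2}\le2\sum_i\E|Y_i'|^{3/2}$. Apply this, given $f_\circ$, to the real and imaginary parts of $Y_i-\E[Y_i\mid f_\circ]$. Together with Step 1, each relation in \eqref{eq:speckle} holds with error $O(N^{-1/6})$ outside probability $O(N^{-1/4})$. There are $O(K^d)$ relations, so all of them hold outside probability $1/K$.

\emph{Step 3: the denominators.} The difference $\varrho(k)-\varrho(k+e)$ equals $P/(\theta_k\theta_{k+e})$, where
\[
P=\widehat{f^2}(k)\theta_{k+e}-\widehat{f^2}(k+e)\theta_k .
\]
For $z=10Ke_1$, the monomial $\theta_z\theta_{k-z}\theta_{k+e}$ has coefficient $2$ in $P$. By rotation invariance, it is orthogonal to all other cubic monomials. Hence $\E|P|^2\ge K^{-C}$. \citet{carbery2001} proved that a real Gaussian polynomial $P'\not\equiv0$ of degree at most three satisfies ${\rm P}(|P'|\le t(\E P'^2)^{1/2})\le Ct^{1/3}$. The constant is absolute, so the bound passes to $L^2$ limits. Apply it to whichever of ${\rm Re}\,P$ and ${\rm Im}\,P$ has the larger second moment. Together with Gaussian small ball bounds and Markov's inequality, this shows that, outside probability $1/K$, all relevant $k$ and $e$ satisfy
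\[
K^{-C}\le|\theta_k|\le K^C,\qquad|\varrho(k)|\le K^C,\qquad|\varrho(k)-\varrho(k+e)|\ge K^{-C}.
\]

\emph{Step 4: sampling error and reconstruction.} Algorithm \ref{alg:2} uses $O(NK^d)$ of the moments \eqref{eq:hermite}. Each sample average has mean squared error $O(1/n)$. Since $g\in\cG_b$, outside probability $1/K$ all denominators $|\gamma_z\theta_z|$ are at least $W^{-C}$ and all the moments are at most $W$ in modulus. If $n$ is a large power of $W$, then outside a further probability $1/K$ all plug-in estimates are within $1/N$ of their targets.

By Steps 2 and 3, each modulus $|\theta_k|$ and each phase $\arg\mathcal B$ is now estimated with error at most $K^CN^{-1/6}$. Every nonzero $k$ with $|k|\le K$ is reached from a unit vector by a lattice path of at most $dK$ steps that stays in the ball and avoids the origin. Phase errors add along this path. Hence $\sum_{|k|\le K}\theta_ke^{\ii k\cdot x}$ is estimated uniformly within $K^CN^{-1/6}\le\epsilon/2$.

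Finally, the part of $f$ with frequencies in any symmetric subset of $S_j$ has pointwise variance $O(2^{-2j\nu})$. By the grid argument of Appendix \ref{app:acc}, its expected uniform norm is $O(2^{-j\nu}\sqrt j)$. The omitted frequencies therefore have expected uniform norm $O(K^{-\nu}\sqrt{\log K})\le\epsilon\delta/4$. They contribute at most $\epsilon/2$ outside probability $\delta/2$. The other failure probabilities sum to $O(1/K)\le\delta/2$. Thus $f$ is estimated uniformly within $\epsilon$ with probability at least $1-\delta$, and the resulting partition is $\epsilon$-accurate.
\end{proof}

\end{document}
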